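# FRAGMENTATION OF BAYESIAN SPS REGIONS: A THRESHOLD FOR MCMC MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian *sign-perturbed sums* (SPS) regions are star convex, and they are displayed by running a Markov chain inside them. We ask whether this chain mixes. For a model with $m$ parameters, the answer is governed by the sum $\Lambda$ of the squared leverages of the regularized regression. For every design and kernel with $\Lambda\gg\sqrt m$, a bounded region splits with high probability into almost disjoint convex pieces, and the chain needs $e^{c\Lambda}$ iterations to leave one. Moreover, two regions computed from the same data with independent signs share an exponentially small part of their volume. In the Gaussian model with small leverages, the relaxation time is $O(m^2)$ when $\Lambda\ll\sqrt m$, and we find its exact exponential rate when $\Lambda\gg\sqrt m$.

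## 1. INTRODUCTION

A confidence region for many parameters is useful only if one can explore it. Carè, Pillonetto and Campi [1] extended the SPS method [2] to kernel-based regression and obtained regions with exact coverage under symmetric priors and noises. These regions are defined by an acceptance test. Both the plots and the measure of size in [1] are therefore computed by Markov chain Monte Carlo (MCMC).

Much is known about the shape and size of SPS regions. Connectedness and boundedness are studied in [3, 4], asymptotics in fixed dimension in [5], and finite-sample size bounds in [6, 7]. These results do not describe how the volume is arranged inside a region, and this is what determines the behavior of a sampler. General sampling theory does not settle the matter either. Convex bodies have no bottlenecks [8], but the guarantees for star-shaped bodies depend on the volume fraction occupied by the star centers [9], and those for more general bodies assume isoperimetry [10]. To our knowledge, the mixing of the SPS sampler has not been analyzed.

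We show that one computable number locates a transition from polynomial to exponential relaxation time. The exponential lower bound holds for all designs and all tunings of the sampler. In particular, it applies whenever the number of measurements is $o(m^{3/2})$, and whenever the prior remains influential on much more than $\sqrt m$ of its independent inputs.

The proofs compare an intersection of ellipsoids with a Gaussian distribution, in the spirit of the maximum entropy method of [11]. The main difficulty is to avoid assumptions on conditioning. For this we use a leave-one-out argument from [12] and the exchangeability behind the coverage theorem of [1, 2].

Section 2 states the problem, and Section 3 introduces the leverages and three case studies. Section 4 contains the two theorems and their proofs. The case studies are solved in Section 5, and Section 6 discusses the scope of the results.

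## 2. PROBLEM STATEMENT

The model of [1] is

$$y=\Phi\theta^0+v,\qquad \theta^0=\mu+\Sigma^{1/2}\omega,$$

where $y\in\mathbb R^n$, $\theta^0\in\mathbb R^m$ and $\Sigma^{1/2}$ is invertible. Given a regularization parameter $\eta>0$, set $N=n+m$ and

$$\Omega=\begin{pmatrix}\Phi\\ \eta\Sigma^{-1/2}\end{pmatrix},\quad 
\varepsilon(\theta)=\begin{pmatrix}y-\Phi\theta\\ \eta\Sigma^{-1/2}(\mu-\theta)\end{pmatrix},\quad 
U=\Omega(\Omega^T\Omega)^{-1/2}.$$

The design $\Omega$ is deterministic, or is conditioned upon. The regularized estimate $\hat\theta$ minimizes $\|\varepsilon(\theta)\|$.

Fix integers $1\le q\le r-2$. Let $D_0=I$, and let $D_1,\dots,D_{r-1}$ be diagonal matrices of independent uniform signs. Define

$$\mathscr E_i=\{\theta:\|U^T\varepsilon(\theta)\|\le\|U^TD_i\varepsilon(\theta)\|\},\qquad 
L_J=\bigcap_{i\in J}\mathscr E_i,\qquad \Theta=\bigcup_{|I|=q}L_I,$$

where $I\subseteq\{1,\dots,r-1\}$. This is the Bayesian SPS region of level $1-q/r$, with ties accepted. In the bounded cases covered by our theorems, ties occupy a null set. We call the sets $L_I$ with $|I|=q$ the *lobes*.

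The sampler [1, Algorithm 3] targets the uniform distribution $\mathbf u$ on a bounded $\Theta$. Each iteration is of one of two kinds.

- With probability $p$, it selects $\ell\le m$ coordinates uniformly and applies a Gibbs update to each in turn. An update draws from the whole intersection of $\Theta$ with a line, even if this is disconnected.
- Otherwise, it proposes an increment with law $\mathcal N(0,\xi\sigma^2(\Omega^T\Omega)^{-1})$, where $\sigma^2$ is the nominal noise variance. The proposal is accepted if it lies in $\Theta$.

We keep $\xi$ fixed, as it is after the tuning phase in [1]. If $K$ is the transition operator, the *relaxation time* is

$$T_{\rm rel}=(1-\|K\|)^{-1},$$

with the norm taken on the zero-mean functions in $L^2(\mathbf u)$. Our problem is to determine how $T_{\rm rel}$ depends on the design.

## 3. LEVERAGES AND LOBES

Let $u_t^T$ be the rows of $U$. The leverages $h_t=\|u_t\|^2$ lie in $[0,1]$ and sum to $m$. We set

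$$\Lambda=\sum_{t=1}^N h_t^2,\qquad\text{so that}\qquad \frac{m^2}{n+m}\le\Lambda\le m. \tag{1}$$

We work in the coordinates $x=(\Omega^T\Omega)^{1/2}(\hat\theta-\theta)/\sigma$. This change preserves lines and ratios of volumes, and turns the Metropolis increments into $\mathcal N(0,\xi I)$. Put

$$w=\frac1\sigma\begin{pmatrix}v\\-\eta\omega\end{pmatrix},\quad H_i=D_iUU^TD_i,\quad Q_i=I-H_i,\quad e(x)=Q_0w+Ux.$$

Then $e(x)=\varepsilon(\theta)/\sigma$, and $\mathscr E_i=\{f_i\le0\}$ for the convex function

$$f_i(x)=\|Q_ie(x)\|^2-\|Q_0w\|^2. \tag{2}$$

Every lobe is thus convex and contains the origin. Note also that $\mathbb EH_i=\operatorname{diag}(h_1,\dots,h_N)$ for $i\ge1$.

### 3.1. Three case studies

We keep in mind three situations, all with $m\to\infty$.

**First case study: moderate data sets.** The regressors and the kernel are arbitrary, and $n=o(m^{3/2})$. This includes the ratio $n=2m$ used in the experiments of [1].

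**Second case study: influential prior.** Here $n$ is arbitrary. In the nominal Gaussian model, $m_0\gg\sqrt m$ components of $\omega$ have posterior variance at least half their prior variance.

**Third case study: white regressors.** The entries of $\Phi\Sigma^{1/2}$ are independent standard Gaussians, $\eta$ is fixed, and $n\gg m\log m$. The nominal Gaussian model is correct, that is, $w\sim\mathcal N(0,I)$.

## 4. FRAGMENTATION OF THE REGION

A uniform point of $L_I$ favors the directions in which the sets $\mathscr E_i$, $i\in I$, are long. It has no such preference for $\mathscr E_j$ with $j\notin I$. This advantage is of order $\Lambda$ in the functions (2), whose random fluctuations are of order $\sqrt m$. When the advantage prevails, the lobes separate.

**Theorem 1** *Consider any design, and assume that*

- *the components of $w$ have zero mean and are independent of each other and of the signs;*
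- *for some $\kappa\ge1$ and all $t$, $\mathbb Ew_t^2\ge1/\kappa$ and $\mathbb E\exp(w_t^2/\kappa)\le2$.*

*Let $\Theta'$ be the region computed from the same $y$ with independent signs. There are $c,C>0$, depending only on $r$ and $\kappa$, such that with probability at least $1-Cm/\Lambda^2$ either $\Theta$ is unbounded or all of the following hold.*

*(a) Each lobe shares at most a fraction $e^{-c\Lambda}$ of its volume with the other lobes, and*

$$\operatorname{vol}(\Theta\cap\Theta')\le e^{-c\Lambda}\operatorname{vol}(\Theta).$$

*(b) For all $p,\ell,\xi$ and $M\ge1$, the chain started uniformly in any lobe visits another lobe within $M$ iterations with probability at most $Me^{-c\Lambda}$.*

*(c) For all $p,\ell,\xi$, one has $T_{\rm rel}\ge e^{c\Lambda}$.*

The assumptions allow a misspecified $\eta$ and finite Gaussian mixtures, so they cover all three data generators of [1].

**Proof.** The constants $c,C$ may change from line to line. We may assume that $\Lambda/\sqrt m$ exceeds a large constant, since otherwise there is nothing to prove. The Frobenius and nuclear norms are denoted by $\|\cdot\|_F$ and $\|\cdot\|_*$.

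Fix a nonempty set $J$ of $k$ indices of random sign matrices, taken from either run. Let $\mathbf Qz=(Q_iz)_{i\in J}\in(\mathbb R^N)^J$, so that $\|\mathbf Q\|^2\le k$. Let $\Pi$ be the orthogonal projection onto the range of $\mathbf QU$, and let $\Pi^\perp=I-\Pi$. Write $B_i$ for the projection onto block $i$, and $B_a=\sum_i a_iB_i$ for $a\in\mathbb R^J$. Define scalars $\tau_i,\rho_i$ and a symmetric matrix $V$ by

$$\begin{aligned}
\tau_i&=\operatorname{tr}(B_i\Pi),\qquad \rho_i=\|Q_0w\|^2-\|B_i\Pi^\perp\mathbf Qw\|^2,\\
a^TVa&=\|\Pi B_a\Pi\|_F^2+\|\Pi B_a\Pi^\perp\mathbf Qw\|^2 .
\end{aligned}\tag{3}$$

Finally, set $\rho=\sum_i\rho_i$ and $\Delta=m-\sum_i\tau_i=\dim\ker\mathbf QU$. If $L_J$ is bounded, then $\Delta=0$.

**Step 1: each of $\tau_i,\rho_i,V_{ij}$ has variance at most $Cm$.**

Each statistic has the form $\operatorname{tr}X+w^TYw$, where $X,Y$ are fixed polynomials in $\Pi,\mathbf Q,\mathbf Q^T,Q_0$ and the $B_i$. The matrix $Y$ has bounded norm and rank $O(m)$. For $\rho_i$, this is because $Y$ is $Q_0-Q_i$ plus terms containing $\Pi$. Hence the variance given the signs is at most $C\|Y\|_F^2\le Cm$.

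The conditional mean is $\operatorname{tr}X+\operatorname{tr}(Y\,\mathbb Eww^T)$. Flip the $t$-th sign of $D_i$, and mark the new objects by a prime. The conditional mean changes by at most $C(\|\mathbf Q'-\mathbf Q\|_*+\|\Pi'-\Pi\|_*)$. The Efron–Stein inequality [13] bounds its variance by the sum of the expected squares of these changes, which we now estimate.

If $A$ is an orthogonal projection and $R=I-2\delta\delta^T$ is a reflection, then

$$\|RAR-A\|_*\le4\|A\delta\|. \tag{4}$$

Applied to $H_i$, this gives $\|\mathbf Q'-\mathbf Q\|_*^2\le16h_t$, whose sum over $t$ is $16m$.

Next, $\mathbf Q'U=R(\mathbf QU-bu_t^T)$, where $\|b\|\le2$ and $R$ reflects coordinate $(i,t)$. Let $\Pi''$ project onto the range of $\mathbf QU-bu_t^T$. Then

$$\|\Pi'-\Pi\|_*\le\|\Pi''-\Pi\|_*+\|R\Pi R-\Pi\|_*.$$

By (4), the squares of the last terms sum to at most $16\operatorname{tr}\Pi\le16m$.

Let $l_t$ be the least $l\in[0,1]$ such that $(u_t^Tx)^2\le l\|Q_iUx\|^2$ for all $x$, with $l_t=1$ if there is none. The difference $\Pi''-\Pi$ has rank at most two and norm at most one. If $l_t\le1/16$, then

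$$\|bu_t^Tx\|\le2\sqrt{l_t}\,\|\mathbf QUx\|\le4\sqrt{l_t}\,\|(\mathbf QU-bu_t^T)x\|,$$

so that $\|\Pi''-\Pi\|\le\|(I-\Pi'')\Pi\|+\|\Pi^\perp\Pi''\|\le6\sqrt{l_t}$. In all cases, therefore, $\|\Pi''-\Pi\|_*^2\le Cl_t$.

It remains to bound $\mathbb E\sum_tl_t$. Let $U_+$ and $U_-$ collect the rows of $U$ with positive and negative sign in $D_i$. Define $l_t^\pm$ as $l_t$, with $\|U_\pm x\|$ in place of $\|Q_iUx\|$. We have

$$\|Q_iUx\|^2=\min_{x'}\big\{\|U_+(x-x')\|^2+\|U_-(x+x')\|^2\big\}. \tag{5}$$

Writing $x$ as the average of $x-x'$ and $x+x'$ gives $l_t\le l_t^++l_t^-$.

We now argue as in [12]. Let $\hat l_t$ be the leverage of row $t$ in the matrix formed by the positive rows together with row $t$. Then $l_t^+\le2\hat l_t$, and $\hat l_t$ does not depend on the $t$-th sign. The leverages of $U_+$ sum to at most $m$, so $\mathbb E\sum_t\hat l_t\le2m$. The negative rows are treated in the same way. Thus $\mathbb E\sum_tl_t\le8m$, which completes the step.

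**Step 2: the means satisfy**

$$c(m-\mathbb E\Delta)\le\mathbb E\rho\le Cm,\qquad c(\Lambda-\mathbb E\Delta)I\preceq\mathbb EV\preceq CmI. \tag{6}$$

The upper bounds follow from the bounds on norms and ranks. For the lower bounds, set $G(a)=\|\Pi B_a\mathbf Q\|_F^2$. Splitting $\mathbf Q=\Pi\mathbf Q+\Pi^\perp\mathbf Q$ and averaging over $w$ gives

$$a^T(\mathbb EV)a\ge c\,\mathbb EG(a).$$

Also, $\rho$ is the quadratic form in $w$ with matrix $kQ_0-\mathbf Q^T\Pi^\perp\mathbf Q$. This matrix is positive semidefinite because $\Pi^\perp\mathbf Q=\Pi^\perp\mathbf QQ_0$, and its trace is $G(\mathbf 1)$. Hence $\mathbb E\rho\ge\mathbb EG(\mathbf 1)/\kappa$.

Take $J=\{1,\dots,k\}$. The form $\mathbb EG$ is invariant under permutations, and $m\ge\Lambda$. It therefore suffices to prove

$$\mathbb EG(\mathbf 1)\ge c(m-\mathbb E\Delta),\qquad \bar G:=\mathbb EG(1,-1,0,\dots,0)\ge c(\Lambda-\mathbb E\Delta), \tag{7}$$

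the second inequality being needed only for $k\ge2$.

Conjugating $Q_0,\dots,Q_k$ by one further random sign matrix leaves $G$ and $\Delta$ unchanged. In this step we may thus take $Q_0,\dots,Q_k$ to be i.i.d. Let $\bar{\mathbf Q}$ stack all $k+1$ of them. Let $W_j=\bar{\mathbf Q}(\ker Q_j)$, with orthogonal projection $\Pi_j$. Each $W_j$ has dimension $m-\Delta$, and $G(a)$ is the trace on $W_0$ of the form $(z_0,\dots,z_k)\mapsto\|\sum_{i\ge1}a_iz_i\|^2$.

*First inequality in (7).* The matrix $\bar{\mathbf Q}^T\bar{\mathbf Q}\succeq Q_0$ has at most $m$ eigenvalues below one, and $\Delta$ of them vanish. So the spectral projection $\Pi_*$ of $\bar{\mathbf Q}\bar{\mathbf Q}^T$ for the interval $(0,1)$ has rank at most $m-\Delta$. Since $W_j$ lies in the range of $\bar{\mathbf Q}$,

$$G_j:=\|\bar{\mathbf Q}^T\Pi_j\|_F^2\ge\operatorname{tr}\Pi_j(I-\Pi_*)\ge\tfrac12\|\Pi_j-\Pi_*\|_F^2 .$$

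Block $j$ vanishes on $W_j$, and therefore

$$m-\Delta=\sum_{j=1}^k\|B_j(\Pi_0-\Pi_j)\|_F^2\le4\sum_{j=1}^k(G_0+G_j).$$

Every $G_j$ is distributed as $G_0=G(\mathbf 1)$. Hence $\mathbb EG(\mathbf 1)\ge(m-\mathbb E\Delta)/(8k)$.

*Second inequality in (7).* The map $\bar{\mathbf Q}H_0$ has range $W_0$ and norm at most $\sqrt k$. It follows that

$$k\bar G\ge\mathbb E\|(Q_1-Q_2)H_0\|_F^2=2\sum_th_t^2(1-h_t). \tag{8}$$

Leverages near one require another argument. Let $\mathcal X\subseteq\ker Q_0$ be spanned by the eigenvectors of $H_0H_1H_0$ with eigenvalue at least $1/2$. On $\mathcal X$ the eigenvalues of $H_0Q_1H_0$ are at most $1/2$, whence

$$\|Q_0Q_1z\|^2=\|Q_1z\|^2-\|H_0Q_1z\|^2\ge\tfrac12\|Q_1z\|^2,\qquad z\in\mathcal X. \tag{9}$$

We have $2u^2-u\le\mathbf 1(u\ge1/2)$ on $[0,1]$, $\mathbb E\operatorname{tr}(H_0H_1H_0)=\Lambda$, and $\mathbb E(H_0H_1H_0)_{tt}\ge h_t^3$. By Jensen's inequality and (8),

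$$\mathbb E\dim\mathcal X\ge\sum_t(2h_t^6-h_t^2)\ge\Lambda-8\sum_th_t^2(1-h_t)\ge\Lambda-4k\bar G. \tag{10}$$

Let $S$ be the trace on $W_0$ of the form $\sum_{i\ge2}\|z_i-z_1\|^2$, so that $\mathbb ES=(k-1)\bar G$. Restrict this form to $\bar{\mathbf Q}\mathcal X$ and discard its eigenvalues above $1/(20k)$. We obtain a subspace $\mathcal X'\subseteq\mathcal X$ of dimension at least $\dim\mathcal X-\Delta-20kS$, on which $\bar{\mathbf Q}$ is injective and

$$F(z):=\sum_{i\ge2}\|Q_iz-Q_1z\|^2\le\frac{\|\bar{\mathbf Q}z\|^2}{20k}\le\frac{2k\|Q_1z\|^2+2F(z)}{20k}.$$

Thus $F(z)\le\|Q_1z\|^2/8$ on $\mathcal X'$. In particular, $Q_1$ is injective there.

For $z\in\mathcal X'$, put $z'=H_1z\in\ker Q_1$. Then $Q_0z'=-Q_0Q_1z$, and $Q_iz'=Q_i(Q_iz-Q_1z)$ for $i\ge2$. By (9), the map $z\mapsto\bar{\mathbf Q}z'\in W_1$ is injective, and $\sum_{i\ge2}\|Q_iz'\|^2\le\|Q_0z'\|^2/4$. Consequently,

$$\|Q_0z'-Q_2z'\|^2\ge\tfrac15\|\bar{\mathbf Q}z'\|^2 .$$

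The trace of $\|z_0-z_2\|^2$ on $W_1$ is therefore at least $\dim\mathcal X'/5$. Exchanging the indices $0$ and $1$ shows that this trace has mean $\bar G$. Hence

$$5\bar G\ge\mathbb E\dim\mathcal X-\mathbb E\Delta-20k(k-1)\bar G.$$

Together with (10), this proves (7) and hence (6).

**Step 3: volume of an intersection.**

Let $\sqrt m\le s\le c_0\Lambda$, with $c_0$ a small constant. No constant in this step depends on $s$. Call $J$ *typical* if all of $\tau_i,\rho_i,V_{ij}$ are within $s$ of their means. By Step 1, all index sets are typical with probability at least $1-Cm/s^2$.

Suppose that $J$ is typical and $\Delta=0$. Then $\mathbb E\Delta\le ks$, and (6) gives $cm\le\rho\le Cm$. Set $\beta_J=m/\rho$, and let $\gamma_J$ be the Gaussian distribution with density

$$Z_J^{-1}\exp\Big(-\frac{\beta_J}2\sum_{i\in J}f_i(x)\Big).$$

We have $\sum_if_i(x)=\|\Pi\mathbf Qe(x)\|^2-\rho$, and $x\mapsto\Pi\mathbf Qe(x)$ is an affine bijection onto the range of $\Pi$. So, under $\gamma_J$,

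$$\mathbf Qe(x)=\Pi^\perp\mathbf Qw+\beta_J^{-1/2}\Pi g,\qquad g\sim\mathcal N(0,I), \tag{11}$$

and consequently

$$f_i=-\rho_i+2\beta_J^{-1/2}g^T\Pi B_i\Pi^\perp\mathbf Qw+\beta_J^{-1}g^T\Pi B_i\Pi g. \tag{12}$$

In particular, $\mathbb E_{\gamma_J}f_i=\tau_i\rho/m-\rho_i$. The means of $\tau_i$ and $\rho_i$ do not depend on $i$, so $\tau_i=m/k+O(s)$ and $\rho_i=\rho/k+O(s)$. From (6) and (12) we obtain

$$\begin{gathered}
c\le\beta_J\le C,\qquad\rho_i\ge cm,\qquad|\mathbb E_{\gamma_J}f_i|\le Cs,\\
c\Lambda\|a\|^2\le\operatorname{Var}_{\gamma_J}\Big(\sum_ia_if_i\Big)\le Cm\|a\|^2 .
\end{gathered}\tag{13}$$

We claim that

$$e^{-Cs}Z_J\le\operatorname{vol}(L_J)\le Z_J. \tag{14}$$

The upper bound holds because the density is at least $1/Z_J$ on $L_J$.

For the lower bound, Chebyshev's inequality gives a constant $C_1$ such that $A=\{\max_i|f_i|\le C_1s\}$ has $\gamma_J(A)\ge1/2$. The density on $A$ is at most $e^{Cs}/Z_J$, so $\operatorname{vol}(A)\ge e^{-Cs}Z_J/2$. At the mean of $\gamma_J$, each $f_i$ equals $-\rho_i\le-cm$. By convexity, contracting $A$ toward this point by a suitable factor $1-C_2s/m\ge1/2$ maps it into $L_J$. The contraction multiplies the volume by at least $e^{-2C_2s}$, which proves (14).

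**Step 4: a line through a typical point of a lobe misses the other sets.**

Let $\mathcal G$ be the event that $\Theta$ is bounded and all index sets are typical. Fix a lobe $L_I$ of $\Theta$, an index $j\notin I$ from either run, and a deterministic direction $d$. Put $J=I\cup\{j\}$ and $\psi=Q_jUd/\|Q_jUd\|$, with $\psi=0$ if $Q_jUd=0$. Minimizing (2) along the direction $d$ shows that

$$\mathscr E_j+\mathbb Rd=\{\tilde f_j\le0\},\qquad\tilde f_j(x)=f_j(x)-(\psi^Te(x))^2. \tag{15}$$

This amounts to replacing $Q_j$ by the projection $Q_j-\psi\psi^T$. Mark the resulting objects by a tilde.

The changes in $\mathbf Q$ and $\Pi$ have rank at most two. Each statistic in (3) therefore changes by $O(1)+w^TYw$, where $Y$ has bounded rank and norm and is independent of $w$. Linear forms in $w$ are sub-Gaussian. Hence, outside an event of probability $Ce^{-cs}$, all the changes are at most $s$.

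On the remaining part of $\mathcal G$, the modified statistics are within $2s$ of the original means. Moreover, $\tilde{\mathbf Q}U$ is injective because $L_I$ is bounded. The derivation of (11)–(13) thus applies to $\tilde\gamma_J$, and

$$\operatorname{vol}\big(L_I\cap(\mathscr E_j+\mathbb Rd)\big)\le\tilde Z_J.$$

Now $Z_I/\tilde Z_J=\mathbb E_{\tilde\gamma_J}e^\varphi$, where

$$\varphi=\tfrac12\sum_{i\in J}a_i\tilde f_i,\qquad a_j=\tilde\beta_J,\qquad a_i=\tilde\beta_J-\beta_I\quad(i\in I).$$

Here $c\le\|a\|\le C$. By (12), after a rotation of $g$,

$$\varphi=\mathbb E\varphi+\sum_l\big\{\zeta_l(g_l^2-1)/2+\zeta_l'g_l\big\}.$$

We have $|\zeta_l|\le C$, and $\zeta_l<1$ because $Z_I$ is finite. Gaussian integration gives

$$\log\mathbb Ee^\varphi=\mathbb E\varphi+\frac12\sum_l\Big\{-\log(1-\zeta_l)-\zeta_l+\frac{(\zeta_l')^2}{1-\zeta_l}\Big\}\ge\mathbb E\varphi+c\operatorname{Var}\varphi .$$

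By (13), the right-hand side is at least $c\Lambda-Cs$. Using (14) for $I$, we conclude that

$$R_{I,j}(d):=\frac{\operatorname{vol}\big(L_I\cap(\mathscr E_j+\mathbb Rd)\big)}{\operatorname{vol}(L_I)}\le e^{Cs-c\Lambda}.$$

Choose $s$ to be a sufficiently small constant multiple of $\Lambda$. Since $R_{I,j}\le1$, accounting for the exceptional event gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}R_{I,j}(d)\big]\le Ce^{-c\Lambda}\qquad\text{for every }d. \tag{16}$$

**Step 5: the chain.**

Let $\nu$ be the equal mixture of the law of the Metropolis direction and the uniform law on the $m$ Gibbs directions. Set

$$\Upsilon=\sum_{I}\sum_{j\notin I}\int R_{I,j}(d)\,\nu(\mathrm dd).$$

By (16), Fubini's theorem and Markov's inequality, $\Upsilon\le e^{-c\Lambda}$ on $\mathcal G$, outside an event of probability $Ce^{-c\Lambda}\le C'm/\Lambda^2$. Every other lobe of $\Theta$, and every lobe of $\Theta'$, lies in some $\mathscr E_j$ with $j\notin I$. This proves (a).

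Start the chain uniformly in $L_I$. Each single Gibbs update and each Metropolis update preserves $\mathbf u$, so the density of the state never exceeds $1/\operatorname{vol}(L_I)$. This remains true conditionally on the coordinates selected, and the Metropolis direction is independent of the current state. The probability that a given iteration uses a line through a state in $L_I$ that meets another lobe is therefore at most $2\ell\Upsilon$. As $\ell\le m\le\Lambda^2$, a union bound proves (b), after decreasing $c$.

Finally, let $A_I$ be $L_I$ with all other lobes removed. These sets are disjoint, so one of them has $\mathbf u(A_I)\le1/2$. Also, $\operatorname{vol}(A_I)\ge\operatorname{vol}(L_I)/2$. Testing $K$ on the centered indicator of $A_I$ gives

$$T_{\rm rel}^{-1}\le\frac{\int_{A_I}K(x,A_I^c)\,\mathbf u(\mathrm dx)}{\mathbf u(A_I)(1-\mathbf u(A_I))}\le8\ell\Upsilon, \tag{17}$$

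and (c) follows. □

Since (16) holds for every direction, the same proof applies to hit-and-run, and to Metropolis proposals with any covariance determined by the design.

### 4.1. Fast mixing below the threshold and the exact rate above it

We now show that neither the threshold $\sqrt m$ nor the order $\Lambda$ of the exponent can be improved.

**Theorem 2** *Consider a sequence of designs with $m\to\infty$, and assume that*

- *$w\sim\mathcal N(0,I)$, independently of the signs, and $(\max_th_t)\log m\to0$;*
- *$r$, $q$ and $p<1$ are fixed, and $\xi=\xi_0/m$ for a fixed $\xi_0>0$.*

*Then $\Theta$ is bounded with probability tending to one, and the following hold.*

*(a) If $\Lambda/\sqrt m\to0$, then $T_{\rm rel}\le Cm^2$ with probability tending to one, where $C$ depends only on $r,p,\xi_0$.*

*(b) If $\Lambda/\sqrt m\to\infty$, then*

$$\frac{\log T_{\rm rel}}{\Lambda}\longrightarrow\frac1{2q(q+1)}\qquad\text{in probability.}$$

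**Proof.** With $P_i=U^TD_iU$ and $b_i=U^TD_iQ_0w$, equation (2) becomes

$$f_i(x)=\|x\|^2-\|P_ix+b_i\|^2 .$$

For symmetric $m\times m$ matrices $A_t$ and independent uniform signs $\alpha_t$, one has [14]

$$\mathbb P\Big(\big\|\textstyle\sum_t\alpha_tA_t\big\|\ge a\Big)\le2m\exp\Big(-\dfrac{a^2}{2\|\sum_tA_t^2\|}\Big).$$

As in [7], take $A_t=u_tu_t^T$, so that $\|\sum_tA_t^2\|\le\max_th_t$. Given the signs, $b_i\sim\mathcal N(0,I-P_i^2)$. We may therefore work on an event of probability tending to one on which

$$\|P_i\|=o(1),\qquad\|b_i\|^2=(1+o(1))m\qquad\text{for all }i\ge1. \tag{18}$$

On this event every $\mathscr E_i$ lies in the ball of radius $2\sqrt m$.

**Step 1: reduction to the overlaps of the lobes.**

Uniformly for $x\in L_I$ and $i\in I$, (18) gives $\|\nabla f_i(x)-2x\|=o(\sqrt m)$. For a standard Gaussian $g$, it follows that

$$f_i(x+\sqrt\xi g)\le f_i(x)+2\sqrt\xi\,x^Tg+\xi_0+o_P(1).$$

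If $\|x\|\ge\sqrt m/2$, the Gaussian term has variance at least $\xi_0$. Otherwise, $f_i(x)\le-m/2$. In both cases the proposal stays in $L_I$ with probability at least a constant $a_0>0$.

Consider the Metropolis chain confined to $L_I$. Its transition laws from two points at distance at most $a_0\sqrt\xi$ have common mass at least $a_0/2$. Given a partition of $L_I$ into two sides, the points that cross with probability below $a_0/4$ thus form two sets at distance at least $a_0\sqrt\xi$.

We use two standard results. Two sets at distance $\delta$ in a convex body of diameter $D$ leave uncovered at least $\delta/D$ times the smaller of their volumes [8]. A reversible chain of conductance $\phi$ has Poincaré constant at most $8/\phi^2$ [15]. By the first, the points that cross with probability at least $a_0/4$ have volume at least $c/m$ times that of the smaller side, so $\phi\ge c/m$. By the second, for any $\varphi\in L^2(\mathbf u)$ with mean $\varphi_I$ on $L_I$,

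$$\int_{L_I}(\varphi-\varphi_I)^2\le Cm^2\mathcal D(\varphi). \tag{19}$$

Here $\mathcal D(\varphi)=\frac12\iint_{\Theta\times\Theta}(\varphi(x)-\varphi(x'))^2\,n_\xi(x-x')\,\mathrm dx\,\mathrm dx'$, and $n_\xi$ is the density of $\mathcal N(0,\xi I)$.

We join these inequalities as in the decomposition method of [16]. Integrating over the overlap of two lobes, (19) gives

$$(\varphi_I-\varphi_{I'})^2\operatorname{vol}(L_I\cap L_{I'})\le Cm^2\mathcal D(\varphi). \tag{20}$$

For any reference lobe $L_{I^*}$, it also gives

$$\int_\Theta(\varphi-\varphi_{I^*})^2\le Cm^2\mathcal D(\varphi)+\sum_I\operatorname{vol}(L_I)(\varphi_I-\varphi_{I^*})^2. \tag{21}$$

The Metropolis operator on $\Theta$ is positive semidefinite, being the sum of a Gaussian kernel operator and a nonnegative multiplication operator. The Gibbs part of $K$ is a contraction. Hence a bound $A\,\mathcal D(\varphi)$ on (21), valid for all $\varphi$, implies $T_{\rm rel}\le A/(1-p)$.

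**Step 2: proof of (a).**

For $i\ne j$,

$$f_j(x)-f_i(x)\le\|b_i\|^2-\|b_j\|^2+\|P_ix\|^2+2|x^T(P_ib_i-P_jb_j)|. \tag{22}$$

The uniform law on the ellipsoid $\mathscr E_i$ has mean $(I-P_i^2)^{-1}P_ib_i$ and covariance at most $4I$. Moreover, $\mathbb E\|P_i\|_F^2=\Lambda$ and $\mathbb E\|P_ib_i\|^2\le\Lambda$. The last two terms of (22) therefore have average $O_P(1+\Lambda)=o_P(\sqrt m)$ over $\mathscr E_i$.

On the other hand, $\|b_i\|^2-\|b_j\|^2=w^TYw$, where $Y=Q_0(H_i-H_j)Q_0$ and $\|Y\|\le1$. For distinct indices $i',j'$, including $0$, we have $\mathbb E\|H_{i'}H_{j'}\|_F^2=\Lambda=o(m)$. Hence $\|Y\|_F^2=(2+o_P(1))m$. The central limit theorem, applied given the signs, shows that $\mathbb P(|w^TYw|\le\epsilon_m\sqrt m)\to0$ for every sequence $\epsilon_m\to0$.

Apply Markov's inequality in (22). With probability tending to one, whenever $\|b_j\|>\|b_i\|$, the set $\mathscr E_j$ contains all but a fraction $1/(2r)$ of $\mathscr E_i$.

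Let $I^*$ index the $q$ largest values of $\|b_i\|$. Given $I$, let $i\in I$ minimize $\|b_i\|$. Every $j\in I\cup I^*$ has $\|b_j\|\ge\|b_i\|$, so

$$\operatorname{vol}(L_I\cap L_{I^*})\ge\tfrac12\operatorname{vol}(\mathscr E_i)\ge\tfrac12\operatorname{vol}(L_I).$$

Now (20) and (21) give (a).

**Step 3: proof of (b).**

Apply (14) with $\sqrt m\ll s\ll\Lambda$. For $|J|=k$, put

$$\bar H=\frac1k\sum_{i\in J}H_i,\qquad A=U^T(I-\bar H)U=I-\frac1k\sum_{i\in J}P_i^2 .$$

Gaussian integration gives $Z_J=(2\pi e\rho/(km))^{m/2}(\det A)^{-1/2}$. Since $w$ has identity covariance, Steps 1 and 2 of the preceding proof give $\rho=G(\mathbf 1)+O_P(\sqrt m)$. Furthermore,

$$\frac{G(\mathbf 1)}k=\operatorname{tr}\big(A^{-1}U^T(I-\bar H)^2U\big)=m-\operatorname{tr}\big(A^{-1}U^T(\bar H-\bar H^2)U\big).$$

The traces $\operatorname{tr}(H_0\bar H)$ and $\operatorname{tr}(H_0(\bar H-\bar H^2))$ have means $\Lambda$ and $(1-1/k)\sum_th_t^2(1-h_t)$, respectively. Their variances are $O(m)$, by (4) and the Efron–Stein inequality. As $\|A-I\|=o(1)$, we get

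$$-\log\det A=\Lambda+o_P(\Lambda),\qquad\rho/k=m-(1-1/k)\Lambda+o_P(\Lambda).$$

Since $\Lambda\le m\max_th_t=o(m)$, both $\log Z_J$ and $\log\operatorname{vol}(L_J)$ equal

$$\frac m2\log(2\pi e)+\frac\Lambda{2k}+o_P(\Lambda). \tag{23}$$

Any two lobes are linked by at most $q$ exchanges of one index. Consecutive lobes along such a path intersect in a set $L_J$ with $|J|=q+1$. So (20), (21) and (23) yield

$$\log T_{\rm rel}\le\frac\Lambda{2q}-\frac\Lambda{2(q+1)}+o_P(\Lambda).$$

For the reverse inequality, take $J=I\cup\{j\}$ and a unit direction $d$. By (15),

$$R_{I,j}(d)\le\frac{Z_J}{\operatorname{vol}(L_I)}\,\mathbb E_{\gamma_J}\exp\Big(\frac{\beta_J}2(\psi^Te)^2\Big). \tag{24}$$

By (11), the variable $\sqrt{\beta_J}\,\psi^Te$ is Gaussian under $\gamma_J$. Its variance is $\psi^TU(kA)^{-1}U^T\psi$, which is at most $2/3$ for large $m$ because $k\ge2$. Its mean is $\sqrt{\beta_J}\,\chi^Tw$, where

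$$\chi=\psi-(I-\bar H)UA^{-1}U^T\psi .$$

The expectation in (24) is therefore at most $\sqrt3\exp(C(\chi^Tw)^2)$.

Since $\|H_iU\|=\|P_i\|=o(1)$, we have $\|\psi-Ud\|=o(1)$ and hence $\|\chi\|=o(1)$, uniformly in $d$. The vector $\chi$ does not depend on $w$. So the last exponential has bounded mean over $w$, and its integral against $\nu$ is $O_P(1)$. Equations (23) and (24) now give

$$\log\Upsilon\le-\frac{\Lambda}{2q(q+1)}+o_P(\Lambda),$$

and (17) completes the proof. □

## 5. SOLUTION OF THE THREE CASE STUDIES

In the first case study, (1) gives $\Lambda\gg\sqrt m$. Under the assumptions of Theorem 1, with probability tending to one the region is either unbounded or has

$$T_{\rm rel}\ge\exp\big(cm^2/(n+m)\big).$$

For $n$ proportional to $m$ this is exponential in $m$, whatever the regressors and the kernel.

In the second case study, the nominal posterior covariance of $\theta^0$ is $\sigma^2(\Omega^T\Omega)^{-1}$, and the nominal prior variance of $\omega_j$ is $\sigma^2/\eta^2$. Hence

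$$h_{n+j}=\frac{\operatorname{Var}(\omega_j\mid y)}{\operatorname{Var}(\omega_j)}.$$

Thus $\Lambda\ge m_0/4$, and the lower bound becomes $e^{cm_0}$. An influential prior is enough to fragment the region, however many measurements there are.

Boundedness is a mild requirement in both cases. By (5), it holds when the positive rows and the negative rows each span $\mathbb R^m$ for every $i$; compare [4]. This has probability tending to one if, for example, $n\ge3m$ and any $m$ rows of $\Phi$ are linearly independent.

In the third case study, all squared singular values of $\Omega\Sigma^{1/2}$ are $(1+o_P(1))n$. Each leverage is then $(1+o_P(1))/n$ times the squared norm of the corresponding row. So $(\max_th_t)\log m\to0$ in probability and $\Lambda=(1+o_P(1))m^2/n$. With the tuning of Theorem 2,

$$T_{\rm rel}=O_P(m^2)\quad\text{if }n\gg m^{3/2},\qquad 
\log T_{\rm rel}=\frac{(1+o_P(1))\,m^2}{2q(q+1)\,n}\quad\text{if }n\ll m^{3/2}.$$

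By (18), the region lies between two balls whose radii have ratio tending to one, on both sides of the transition. Closeness to a ball in this sense does not reveal the bottlenecks.

## 6. CONCLUSIONS

Star convexity does not protect a Bayesian SPS region from fragmentation. Above $\Lambda\asymp\sqrt m$, its lobes trap the sampler. Even exact uniform sampling would return points that are almost all rejected when the signs are redrawn. The exact coverage proved in [1] is unaffected.

The results suggest computing $\Lambda$ before sampling, and using a larger $q$ when $\Lambda$ is large. At level 95%, passing from $(r,q)=(20,1)$ to $(100,5)$ divides the exponent of Theorem 2 by 15. For small $q$, one can instead treat each convex lobe separately and combine the lobes by the union method of [17].

Our constants are not optimized, and we make no claim about the accuracy of the experiments with $m=50$ in [1]. The theorems also do not identify the lobe reached from the starting point $\hat\theta$. If one lobe holds nearly all the volume, a run trapped there may still give accurate averages. This selection problem, the window $\Lambda\asymp\sqrt m$, and the case of $q$ growing with $m$ remain open.
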